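\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs,geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\mean}{\mathbf{E}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\Fbv}{\mathcal{F}_{\mathrm{bv}}}
\newcommand{\Fsm}{\mathcal{F}_{\infty}}
\newcommand{\Fan}{\mathcal{F}_{\mathrm{an}}}
\newcommand{\Fst}{\mathcal{F}_{\mathrm{step}}}
\DeclareMathOperator{\dens}{dens}

\begin{document}

\title{How Many Consecutive Observations Identify an Oscillation Process?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An oscillation process is an unknown periodic pattern, read at a hidden Gaussian random walk and observed with noise. We determine the least $n$ for which the joint distribution of $n$ consecutive observations identifies the pattern and all parameters. For continuous patterns of bounded variation, and equally for infinitely differentiable ones, this number is four if the mean phase increment is an irrational multiple of $\pi$, and six if it is a rational multiple. It is two for analytic patterns and infinite for step functions. Consistency of a pseudo-likelihood estimator with blocks of fixed length follows.
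\end{abstract}

\section{Introduction} \label{sec:intro}

This paper concerns the oscillation process of Dahlhaus, Dumont, Le Corff and Neddermeyer (2017),
\begin{equation} \label{model}
Y_t=f(\phi_t)+\varepsilon_t,\qquad \phi_t=\phi_{t-1}+\omega+\eta_t,\qquad t=1,2,\dots
\end{equation}
The pattern $f$ has period $2\pi$, and $\omega\in(0,\pi)$. The variables $\phi_0\sim U[0,2\pi]$, $\eta_t\sim\mathcal N(0,\sigma_\eta^2)$ and $\varepsilon_t\sim\mathcal N(0,\sigma_\varepsilon^2)$ are independent, with $\sigma_\eta>0$ and $\sigma_\varepsilon\ge0$. Only $Y_t$ is observed, and all of $\xi=(f,\omega,\sigma_\eta,\sigma_\varepsilon)$ is unknown.

Dahlhaus et al.\ show, for square integrable $f$ and $\omega\notin\pi\Q$, that the law of the whole process determines $\xi$ up to shifts and replications of the pattern. Their proof uses moments of arbitrarily high order and lets the lags tend to infinity. Yet the process forgets its past geometrically fast. It is therefore natural to ask whether a block $(Y_1,\dots,Y_n)$ of fixed length already identifies the model, and how long the block has to be. The answer decides whether pairwise likelihoods and similar methods can work.

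One might expect the length to grow with the number of peaks of $f$. It does not. We prove that the least sufficient $n$ is as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
class of patterns & $\omega\notin\pi\Q$ & $\omega\in\pi\Q$\\
\midrule
real analytic & 2 & 2\\
infinitely differentiable & 4 & 6\\
continuous, of bounded variation & 4 & 6\\
step functions & $\infty$ & $\infty$\\
\bottomrule
\end{tabular}
\end{center}
Each entry is exact for every single $\omega$ in its column. Dahlhaus et al.\ conjectured that their assumption $\omega\notin\pi\Q$ can be removed. For continuous patterns of bounded variation this is true, and the removal costs exactly two observations.

Block lengths are known for several other hidden Markov models. With $K$ hidden states and a regular transition matrix, three observations suffice if the emission laws are linearly independent (Gassiat et al., 2016). A number depending on $K$ suffices if they are merely distinct (Alexandrovich et al., 2016). Dumont and Le Corff (2017) identify a regression function with continuous hidden regressors from short blocks, assuming that it is one-to-one. None of this applies to (\ref{model}), where the state space is a circle and a continuous $f$ is never one-to-one. Gassiat et al.\ (2020) use two observations to remove additive noise of unknown law. This leaves the law of $(f(\phi_1),f(\phi_2))$, and we shall see that this law need not determine $f$.

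Without noise, (\ref{model}) is a scenery reconstruction problem. Such problems were studied on finite cycles by Matzinger and Lember (2006) and Finucane et al.\ (2014), and on tori, in continuous time, by Gross (2020). These papers use the whole process and give no bound on the block length that is uniform in the scenery.

Our proof connects the question with another one: when do the correlations of order $n$ of a subset of a cyclic group determine it up to translation? See Gr\"unbaum and Moore (1995), Pebody (2004, 2007) and Keleti and Kolountzakis (2006). The main step, Proposition~\ref{prop:count}, shows that $n$ observations determine a symmetrized correlation of order $n$ of the level sets of $f$. No derivative of $f$ is used.

The theorems are stated in Section~\ref{sec:ident} and applied to estimation in Section~\ref{sec:inference}. Section~\ref{sec:examples} describes the patterns behind the lower bounds, and Section~\ref{sec:conclusion} lists open points. The proofs are in Sections~\ref{app:ident} and~\ref{app:examples}.

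\section{Identifiability from Finite Blocks} \label{sec:ident}

We first explain informally where the numbers come from. The proofs do not rely on this discussion.

\begin{enumerate}[1)]
\item \underline{Shifts and replications}:\; a shift of $f$ does not change the law of the process, and several copies of a cycle can be traded against a slower phase. We therefore require that $2\pi$ is the \emph{minimal} period of every pattern. Two parameters are called \emph{equivalent} if they have the same $\omega,\sigma_\eta,\sigma_\varepsilon$ and their patterns differ by a shift.

\item \underline{Congruent branches}:\; when a level $u$ moves, the solutions of $f(x)=u$ move along the branches of the graph. The law of a block separates branches of different shape. For congruent branches it only counts how often each configuration of $n$ of them occurs. Configurations of four points determine a finite subset of the circle, and configurations of three do not. An analytic pattern cannot contain two translates of one branch, which is why pairs suffice for it.

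\item \underline{The mirror image}:\; the pairs $(f,\omega)$ and $(f(-\,\cdot),-\omega)$ generate the same process. Accordingly, each count appears added to a mirrored count. The two can be separated by visiting the same points in a different order, since the drift acts on them in opposite directions.

\item \underline{Rational increments}:\; if $q\omega\in\pi\Z$, this separation fails when all the harmonics involved are multiples of $q$. One must then bring in some other harmonic $k$. As the harmonics have to sum to zero, $k$ comes together with $-k$, and four observations become six.
\end{enumerate}

Let $\Fan\subset\Fsm\subset\Fbv$ be the classes of patterns which are, respectively, real analytic, infinitely differentiable, and continuous with bounded variation over a period. Let $\Fst$ consist of the right-continuous patterns which are constant between finitely many jumps per period.

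For a class $\mathcal F$ and $\omega\in(0,\pi)$, let $n(\mathcal F,\omega)$ be the least $n$ with the following property: if two parameters with patterns in $\mathcal F$ give the same law of $(Y_1,\dots,Y_n)$, and the first has mean increment $\omega$, then they are equivalent.

\begin{theorem} \label{thm:upper}
Let $\xi_1,\xi_2$ be parameters with patterns in $\Fbv$ and mean increments $\omega_1,\omega_2\in(0,\pi)$. If they give the same law of $(Y_1,\dots,Y_6)$, they are equivalent. If $\omega_1\notin\pi\Q$, the law of $(Y_1,\dots,Y_4)$ is enough.
\end{theorem}

Fewer observations do not suffice, even if $\omega,\sigma_\eta,\sigma_\varepsilon$ are known and all choices of observation times are available.

\begin{theorem} \label{thm:lower}
Let $\omega\in(0,\pi)$. Put $n=3$ if $\omega\notin\pi\Q$ and $n=5$ if $\omega\in\pi\Q$. There is an $f\in\Fsm$ such that $f(-\,\cdot)$ is not a shift of $f$, while $f$ and $f(-\,\cdot)$ give the same law of $(Y_{t_1},\dots,Y_{t_n})$ for all $t_1,\dots,t_n$ and all $\sigma_\eta,\sigma_\varepsilon$.
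\end{theorem}

Hence, for every class with $\Fsm\subset\mathcal F\subset\Fbv$,
\[
n(\mathcal F,\omega)=\begin{cases}4,&\omega\notin\pi\Q,\\ 6,&\omega\in\pi\Q.\end{cases}
\]

\begin{theorem} \label{thm:other}
For all $\omega\in(0,\pi)$ we have {\rm(i)} $n(\Fan,\omega)=2$ and {\rm(ii)} $n(\Fst,\omega)=\infty$.
\end{theorem}

\section{Statistical Inference from Finite Blocks} \label{sec:inference}

Write $g_v$ for the density of $\mathcal N(0,v)$. If $\sigma_\varepsilon>0$, a block of length $n$ has the density
\[
p_\xi(y_1,\dots,y_n)=\mean\prod_{t=1}^n g_{\sigma_\varepsilon^2}\big(y_t-f(\phi_t)\big).
\]
This is an integral whose dimension does not depend on the sample size $T$. Let $\Xi$ be a compact set of parameters with $f\in\Fbv$ and $\sigma_\varepsilon>0$, where patterns are compared in the supremum norm. Let $\hat\xi_T$ maximize
\begin{equation} \label{criterion}
\frac1T\sum_{t=0}^{T-n}\log p_\xi(Y_{t+1},\dots,Y_{t+n})
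\end{equation}
over $\Xi$.

\begin{proposition} \label{prop:consistency}
Let the true parameter $\xi_\star$ lie in $\Xi$. Suppose that $n=6$, or that $n=4$ and $\omega_\star\notin\pi\Q$, or that $n=2$ and all patterns in $\Xi$ are analytic. Then almost surely every accumulation point of $(\hat\xi_T)$ is equivalent to $\xi_\star$.
\end{proposition}

In the first two cases the block length cannot be reduced in general, because (\ref{criterion}) would take the same value at the two patterns of Theorem~\ref{thm:lower}.

\section{Examples} \label{sec:examples}

\subsection{A Smooth Pattern and its Mirror Image} \label{sec:mirror}

If $\omega\in\pi\Q$, choose an integer $q\ge2$ with $q\omega\in\pi\Z$. Otherwise let $q=2$. Choose distinct odd primes $d,p_1,p_2$ not dividing $q$, and put $N=q\,d\,p_1p_2$. In $\Z_N=\Z/N\Z$ consider the symmetric sets
\[
C_b=\big\{-\tfrac{d-1}2,\dots,\tfrac{d-1}2\big\}+dp_b\,\Z_N\quad(b=1,2),\qquad C_3=q\,\Z_N .
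\]
Let $\delta=\pi/(8N)$. Let $\psi$ be smooth, even and $2\pi$-periodic, with $\psi(0)=1$, strictly decreasing on $[0,\delta/2]$ and zero on $[\delta/2,\pi]$. Then $\psi_b(x)=b\{\psi(x-b\delta)+\psi(x+b\delta)\}$ is a double peak of height $b$. For $c=\pm1$ put
\begin{equation} \label{example}
f_c(x)=\sum_{j\in C_1}\psi_1\Big(x-\frac{2\pi j}N\Big)+\sum_{j\in C_2+c}\psi_2\Big(x-\frac{2\pi j}N\Big)+\sum_{j\in C_3}\psi_3\Big(x-\frac{2\pi j}N\Big).
\end{equation}
At each $x$ at most one summand is nonzero, and $f_{-1}(x)=f_1(-x)$. These are the patterns of Theorem~\ref{thm:lower}. For $\omega=\pi/2$ one may take $N=210$.

The sets $C_1$ and $C_2$ adapt the mechanism behind the known counterexamples for triple correlations (Gr\"unbaum and Moore, 1995; Keleti and Kolountzakis, 2006; Pebody, 2007). The set $C_3$ makes $2\pi$ the minimal period. For $\omega\in\pi\Q$ it is the only part of the pattern that reveals the direction of the drift.

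Reflecting the pattern has the same effect on the process as reversing time. For $\omega\in\pi\Q$, the process with pattern $f_1$ therefore has reversible five-dimensional distributions, although by Theorem~\ref{thm:upper} it is not reversible.

\subsection{Step Functions} \label{sec:step}

For $0<x_1<\dots<x_{2m-1}<2\pi$, let $f$ be the periodic extension of the indicator of
\[
[0,x_1)\cup[x_2,x_3)\cup\dots\cup[x_{2m-2},x_{2m-1}),
\]
where the first interval is required to be strictly the longest. These patterns have minimal period $2\pi$, and no two are shifts of each other. They form an open subset of $\R^{2m-1}$. For large $m$ this family is too big to be identified from $n$ binary variables, which gives Theorem~\ref{thm:other}(ii).

\section{Concluding Remarks} \label{sec:conclusion}

Six consecutive observations identify the model within $\Fbv$, however many peaks the pattern has. Bounded variation is used only to ensure that almost every level is attained finitely often per period. We do not know whether some finite block suffices for all continuous patterns. The values $\omega\in\{0,\pi\}$, which are excluded from model (\ref{model}), are also not covered, since the mirrored count can then never be separated off.

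The results are qualitative and give no rate for $\hat\xi_T$. The proof uses the quasi-periodicity of the wrapped normal density in the complex plane. It does not extend as it stands to the dependent positive increments which Dahlhaus et al.\ (2017) use in their applications.

\section{Appendix 1: Identifiability} \label{app:ident}

Throughout this appendix $\xi_\mu=(f_\mu,\omega_\mu,\sigma_{\eta\mu},\sigma_{\varepsilon\mu})$, $\mu=1,2$, are parameters with $f_\mu\in\Fbv$ which give the same law of $(Y_1,\dots,Y_{n_0})$, where $n_0\ge2$. Three auxiliary lemmata are proved in Section~\ref{sec:technical}.

For a bounded pattern, $\sigma_\varepsilon^2=\lim_{z\to\infty}2z^{-2}\log\mean\,\rme^{zY_1}$. Hence $\sigma_{\varepsilon1}=\sigma_{\varepsilon2}$. Dividing characteristic functions shows that the laws of $(f_\mu(\phi_t))_{t\le n_0}$ agree. In particular $f_1$ and $f_2$ have the same range.

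We rescale each phase to have unit variance and put
\[
F_\mu(x)=f_\mu(\sigma_{\eta\mu}x),\qquad \ell_\mu=2\pi/\sigma_{\eta\mu},\qquad w_\mu=\omega_\mu/\sigma_{\eta\mu}\in(0,\ell_\mu/2).
\]
The minimal period of $F_\mu$ is $\ell_\mu$. After a shift, $F_\mu$ attains its minimum at $0$. Modulo $\ell_\mu$, the increment of the rescaled phase over $\Delta$ steps has the density
\[
G^\mu_\Delta(z)=\sum_{m\in\Z}g_\Delta(z-\Delta w_\mu+m\ell_\mu),
\]
which is an entire function.

Call a level $u$ in the common range \emph{admissible} if, for both $\mu$, it is attained finitely often per period and is not a local extreme value of $F_\mu$. By Banach's indicatrix theorem, the integral over $u$ of the number of preimages equals the total variation. Local extreme values are countable. So almost every level is admissible.

For an admissible $u$, the set $\{F_\mu>u\}\cap[0,\ell_\mu]$ is a finite union of open intervals with disjoint closures in $(0,\ell_\mu)$. Their endpoints are exactly the solutions of $F_\mu=u$ in this period. Denote them, in increasing order, by $c_i$, $i\in I^\mu(u)$. Put $s_i=-1$ for left endpoints and $s_i=1$ for right endpoints. Let $I(u)$ be the disjoint union of $I^1(u)$ and $I^2(u)$.

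The points $c_i$ need not depend smoothly on $u$. The first lemma replaces their true motion by an analytic one.

\begin{lemma} \label{lem:arc}
There is a set $U$ of admissible levels, dense in the range, and for each $u\in U$ there are functions $r_i$, $i\in I(u)$, with the following properties.
\begin{enumerate}[(a)]
\item The $r_i$ are holomorphic on a disc around $0$ and real on the real axis, with $r_i(0)=0$. For small $\zeta>0$ the numbers $r_i(\zeta)$, $i\in I(u)$, are all positive or all negative.
\item Put $z_i(\zeta)=c_i+s_ir_i(\zeta)$. For $1\le t_1<\dots<t_n\le n_0$ and $u_1,\dots,u_n\in U$ we have, identically in $\zeta_1,\dots,\zeta_n$,
\begin{equation} \label{basic}
\sum_{\mu=1}^2\frac{(-1)^\mu}{\ell_\mu}\sum_{\substack{i_\nu\in I^\mu(u_\nu)\\ \nu=1,\dots,n}}\ \prod_{\nu=1}^n r_{i_\nu}'(\zeta_\nu)\prod_{\nu=1}^{n-1}G^\mu_{t_{\nu+1}-t_\nu}\big(z_{i_{\nu+1}}(\zeta_{\nu+1})-z_{i_\nu}(\zeta_\nu)\big)=0 .
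\end{equation}
\end{enumerate}
If both patterns are analytic, one can arrange that $F_\mu(z_i(\zeta))=u-\zeta$ for $i\in I^\mu(u)$.
\end{lemma}

\begin{proof}
Call $\kappa=(|I^1(u)|,|I^2(u)|)$ the type of $u$. Let $Z_\kappa$ be the set of vectors $c(u)=(c_i)_{i\in I(u)}$, where $u$ runs through the admissible levels of type $\kappa$. Let $V_\kappa\supset Z_\kappa$ be the set of real common zeros of all entire functions that vanish on $Z_\kappa$. The common zero set of any family of holomorphic functions is locally defined by finitely many of them (Chirka, 1989, Chapter 1). Hence $V_\kappa$ is a real analytic set.

For a complex vector $z$ indexed like $c(u)$, let $\int_{A^\mu(z)}$ denote the sum of the integrals over the intervals of model $\mu$, with each endpoint $c_i$ replaced by $z_i$. For given times and types $\kappa_1,\dots,\kappa_n$, the function
\[
\Phi(z^1,\dots,z^n)=\sum_{\mu}\frac{(-1)^\mu}{\ell_\mu}\int_{A^\mu(z^1)}\!\cdots\int_{A^\mu(z^n)}\ \prod_{\nu=1}^{n-1}G^\mu_{t_{\nu+1}-t_\nu}(x_{\nu+1}-x_\nu)\,\rmd x_n\cdots\rmd x_1
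\]
is entire. At $(c(u_1),\dots,c(u_n))$ it is the difference between the probabilities which the two models give to the event $\{f(\phi_{t_\nu})>u_\nu\text{ for all }\nu\}$. Thus $\Phi$ vanishes on $Z_{\kappa_1}\times\dots\times Z_{\kappa_n}$. Treating one argument at a time, we see that it vanishes on $V_{\kappa_1}\times\dots\times V_{\kappa_n}$.

Let $U$ be the set of admissible $u$ for which $c(u)$ is not isolated in its set $Z_\kappa$. Since $u\mapsto c(u)$ is one-to-one, only countably many levels are lost. Let $u\in U$, and let $u'\ne u$ be of the same type with $c(u')$ close to $c(u)$. If $u'>u$, every $c_i(u')$ lies in the interval of $\{F_\mu>u\}$ which ends at $c_i(u)$. If $u'<u$, it lies just outside. So the numbers $s_i(c_i(u')-c_i(u))$ all have the sign of $u-u'$. It follows that, for one choice of sign, $c(u)$ lies in the closure of the semianalytic set
\[
A=\{z\in V_\kappa:\ \pm s_i(z_i-c_i)>0\ \text{ for all } i\}.
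\]
The curve selection lemma (\L ojasiewicz, 1965) gives a real analytic curve $z(\zeta)$, defined near $0$, with $z(0)=c(u)$ and $z(\zeta)\in A$ for small $\zeta>0$. This defines the $r_i$ and proves (a).

By the identity theorem, $\Phi$ vanishes identically along the holomorphic extensions of these curves. Differentiating once in each $\zeta_\nu$ gives (\ref{basic}). For analytic patterns we take instead for $U$ the common regular values and for $z(\zeta)$ the curve $c(u-\zeta)$.
\end{proof}

Partition each $I(u)$, $u\in U$, into \emph{classes}, where $i$ and $j$ belong to the same class if $r_i\equiv r_j$. A class $L$ may contain indices of both models. Write $r_L$ for its common function. A \emph{label} is a pair $a=(L,\lambda)$ with $\lambda=\pm1$, and we put $sa=(L,s\lambda)$ for $s=\pm1$. The periodic sets
\[
X^\mu_a=\{c_i:\ i\in L\cap I^\mu(u),\ s_i=\lambda\}+\ell_\mu\Z,
\]
some of which may be empty, partition $F_\mu^{-1}(u)$ as $a$ runs through the labels of level $u$. For a discrete periodic set, $\dens$ denotes its number of points per unit length.

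\begin{proposition} \label{prop:count}
Let $n\ge2$, let $t_1,\dots,t_n\in\{1,\dots,n_0\}$ be distinct, let $a_1,\dots,a_n$ be labels and let $h_1,\dots,h_n\in\R$. Then
\begin{equation} \label{count}
\sum_{s=\pm1}\dens\big\{x\in\R:\ x+t_\nu w_\mu+sh_\nu\in X^\mu_{sa_\nu}\ \text{ for }\nu=1,\dots,n\big\}
\end{equation}
has the same value for $\mu=1$ and $\mu=2$.
\end{proposition}

\begin{proof}
The expression is symmetric in the triples $(t_\nu,a_\nu,h_\nu)$, so let $t_1<\dots<t_n$ and $\Delta_\nu=t_{\nu+1}-t_\nu$. Let $a_\nu=(L_\nu,\lambda_\nu)$ belong to the level $u_\nu$. Define $R^\mu_n=1$ and
\[
R^\mu_\nu(x)=\sum_{j\in I^\mu(u_{\nu+1})}r_j'(\zeta_{\nu+1})\,G^\mu_{\Delta_\nu}\big(z_j(\zeta_{\nu+1})-x\big)\,R^\mu_{\nu+1}\big(z_j(\zeta_{\nu+1})\big).
\]
The function $R^\mu_\nu$ is entire and $\ell_\mu$-periodic, and it depends on $\zeta_{\nu+1},\dots,\zeta_n$ only. Define periodic sets by
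\[
E^\mu_{1,s}=X^\mu_{sa_1},\qquad E^\mu_{\nu+1,s}=\big(E^\mu_{\nu,s}+\Delta_\nu w_\mu+s(h_{\nu+1}-h_\nu)\big)\cap X^\mu_{sa_{\nu+1}} .
\]
We show by induction on $\nu$ that
\begin{equation} \label{induction}
\sum_\mu\frac{(-1)^\mu}{\ell_\mu}\sum_{s=\pm1}\ \sum_{c\in E^\mu_{\nu,s}\cap[0,\ell_\mu)}R^\mu_\nu(c+s\tau)=0
\end{equation}
for all real $\tau$ and all small real $\zeta_{\nu+1},\dots,\zeta_n$. The case $\nu=n$ is the assertion, since $E^\mu_{n,s}$ is a translate of the set in (\ref{count}).

\emph{The case $\nu=1$.} Fix $\zeta_3,\dots,\zeta_n$. Apply Lemma~\ref{lem:split} to (\ref{basic}) in the variables $\zeta_1,\zeta_2$, with terms indexed by the pairs $(i_1,i_2)$. It shows that (\ref{basic}) remains true when $i_1$ is restricted to a maximal set $C\subset I(u_1)$ on which the $r_i$ are proportional. On such a set $r_i=\alpha_ir$ with a nonconstant function $r$, and by Lemma~\ref{lem:arc}(a) we can take all $\alpha_i>0$. Dividing by $r'(\zeta_1)$ and continuing analytically in $\tau=r(\zeta_1)$, we get
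\[
\sum_\mu\frac{(-1)^\mu}{\ell_\mu}\sum_{i\in C\cap I^\mu(u_1)}\alpha_i\,R^\mu_1(c_i+s_i\alpha_i\tau)=0,\qquad\tau\in\R .
\]
As a function of $\tau$, the sum of the terms with $\alpha_i=\alpha$ has the form $g_{\Delta_1/\alpha^2}*\rho_\alpha$, where $\rho_\alpha$ is a finite sum of discrete periodic signed measures.

Suppose that some $\rho_\alpha$ is nonzero, and take the largest such $\alpha$. Convolution with a normal density is one-to-one on tempered distributions, so we may cancel $g_{\Delta_1/\alpha^2}$ from the equation. All other nonzero terms have larger variance. Hence the nonzero discrete measure $\rho_\alpha$ equals a continuous function, which is impossible. So the terms of each class sum to zero. For the class $L_1$, with $\lambda_1\tau$ in place of $\tau$, this is (\ref{induction}).

\emph{From $\nu$ to $\nu+1$.} Write $\zeta=\zeta_{\nu+1}$. The left side of (\ref{induction}) equals $(g_{\Delta_\nu}*\rho)(\tau)$ for a discrete measure $\rho$, and hence $\rho=0$. Each choice of $\mu$, $s$, $c$, $j\in I^\mu(u_{\nu+1})$ and $m\in\Z$ contributes to $\rho$ the mass $(-1)^\mu\ell_\mu^{-1}r_j'(\zeta)R^\mu_{\nu+1}(z_j(\zeta))$ at the point
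\[
s(c_j+m\ell_\mu-c-\Delta_\nu w_\mu)+ss_j\,r_j(\zeta).
\]
We compute the total mass at the point $h_{\nu+1}-h_\nu+\lambda_{\nu+1}r_{L_{\nu+1}}(\zeta)$. For $\zeta$ outside a countable set, two of these positions coincide only if they coincide as functions of $\zeta$. By Lemma~\ref{lem:arc}(a), $r_j\equiv-r_{L_{\nu+1}}$ is impossible. So the contributing choices are exactly those with
\[
j\in L_{\nu+1},\qquad s_j=s\lambda_{\nu+1},\qquad c_j+m\ell_\mu=c+\Delta_\nu w_\mu+s(h_{\nu+1}-h_\nu).
\]
For given $\mu$ and $s$ they correspond one-to-one to the points of $E^\mu_{\nu+1,s}$ modulo $\ell_\mu$. The total mass is therefore $r'_{L_{\nu+1}}(\zeta)$ times the left side of (\ref{induction}) for $\nu+1$, evaluated at $\tau=\lambda_{\nu+1}r_{L_{\nu+1}}(\zeta)$. That left side is an entire function of $\tau$ which does not depend on $\zeta$. It has uncountably many zeros, so it vanishes identically.
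\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:upper}.}
We have $n_0=6$, or else $n_0=4$ and $\omega_1\notin\pi\Q$.

Modulo $\ell_\mu$, only finitely many translations preserve a given set $F_\mu^{-1}(u)$, $u\in U$. By Lemma~\ref{lem:levels}, a translation which preserves all these sets is a period of $F_\mu$. Hence there is a finite $U_0\subset U$ such that, for both $\mu$, only the elements of $\ell_\mu\Z$ preserve all $F_\mu^{-1}(u)$, $u\in U_0$. Every larger finite set has the same property. Fix such a $U_0$ and use only the labels of its levels.

For $k\in\R$ put
\[
\hat X^\mu_a(k)=\lim_{H\to\infty}\frac1{2H}\sum_{x\in X^\mu_a,\ |x|\le H}\rme^{-\rmi kx},\qquad P_\mu(k)=\sum_a|\hat X^\mu_a(k)|^2 .
\]
For $k\in(2\pi/\ell_\mu)\Z$, $\hat X^\mu_a(k)$ is the Fourier coefficient of the counting measure of $X^\mu_a$. For other $k$ it is zero.

Let $k_1+\dots+k_n=0$. In (\ref{count}) put $h_1=0$, multiply by $\exp(-\rmi\sum_\nu k_\nu h_\nu)$ and sum over $h_2,\dots,h_n\in[-H,H]$. Only finitely many terms are nonzero. Dividing by $(2H)^{n-1}$ and letting $H\to\infty$, we find that
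\begin{equation} \label{fourier}
\sum_{s=\pm1}\exp\Big(\rmi s w_\mu\sum_{\nu}t_\nu k_\nu\Big)\prod_{\nu=1}^n\hat X^\mu_{sa_\nu}(sk_\nu)\qquad\text{does not depend on }\mu .
\end{equation}

\begin{enumerate}[1)]
\item {\bf Identifiability of $\sigma_\eta$:}\\
Use (\ref{fourier}) with frequencies $(k,-k)$ and labels $(a,a)$, and sum over $a$. This shows that $\gamma_j=P_\mu(k)\cos(jkw_\mu)$ does not depend on $\mu$ for $j=1,2$. The polynomial $x^2+\gamma_2x-2\gamma_1^2$ has the roots $P_\mu(k)\ge0$ and $-2P_\mu(k)\cos^2(kw_\mu)\le0$. Hence $P_1=P_2=:P$, and
\begin{equation} \label{cos}
\cos(kw_1)=\cos(kw_2)\qquad\text{for all } k\in S:=\{k:P(k)>0\}.
\end{equation}
Note that $0\in S$. A translation by $\theta$ preserves all the sets $X^\mu_a$ of model $\mu$ if and only if $\rme^{\rmi k\theta}=1$ for all $k\in S$. By the choice of $U_0$ these translations form the group $\ell_\mu\Z$. Thus $\ell_1=\ell_2$, that is $\sigma_{\eta1}=\sigma_{\eta2}$, and $S$ generates $(2\pi/\ell_1)\Z$.

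Relations (\ref{fourier}) and (\ref{cos}) are unaffected by a common change of scale. From now on we may therefore take $F_\mu=f_\mu$, $\ell_\mu=2\pi$ and $w_\mu=\omega_\mu$. Then $S$ generates $\Z$.

\item {\bf Identifiability of $\omega$:}\\
Let $k,l\in S$. Use (\ref{fourier}) with frequencies $(k,-k,l,-l)$, times $(2,1,4,3)$ and labels $(a,a,b,b)$, and sum over $a$ and $b$. This gives $\cos((k+l)\omega_1)=\cos((k+l)\omega_2)$. With (\ref{cos}) we get
\[
\sin(k\omega_1)\sin(l\omega_1)=\sin(k\omega_2)\sin(l\omega_2),\qquad k,l\in S .
\]
So $\sin(k\omega_1)=\pm\sin(k\omega_2)$, with the same sign for all $k\in S$. Then $\rme^{\rmi k\omega_1}=\rme^{\pm\rmi k\omega_2}$ holds on $S$, and hence on $\Z$. As both increments lie in $(0,\pi)$, we conclude that $\omega_1=\omega_2=:\omega$.

\item {\bf Removal of the mirrored term:}\\
For integers $k_1,\dots,k_n$ with sum zero and labels $a_1,\dots,a_n$ put
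\[
D_s=\prod_\nu\hat X^1_{sa_\nu}(sk_\nu)-\prod_\nu\hat X^2_{sa_\nu}(sk_\nu).
\]
For $n\le n_0$, (\ref{fourier}) says that $\exp(2\rmi\omega\sum_\nu t_\nu k_\nu)D_1+D_{-1}=0$ for every assignment of distinct times. Call the frequencies \emph{separating} if $\omega(k_\nu-k_{\nu'})\notin\pi\Z$ for some $\nu,\nu'$. In that case give these two entries the times $1$ and $2$, in both orders, and keep the other times fixed. The exponential takes two different values, so $D_1=0$.

We claim that $D_1=0$ for \emph{all} quadruples $k_1,\dots,k_4$ with sum zero and all labels.

If $\omega\notin\pi\Q$, every such quadruple except $(0,0,0,0)$ is separating. Take $(0,0,k,-k)$ with $0\ne k\in S$ and labels $(a,a,b,b)$, and sum over $b$. This gives $\hat X^1_a(0)^2=\hat X^2_a(0)^2$. As $\hat X^\mu_a(0)\ge0$, the remaining quadruple is covered too.

Now let $n_0=6$. Given the quadruple, there is a $k\in S$ with $\omega(k-k_1)\notin\pi\Z$. Otherwise we would have $\omega\in\pi\Z$, because $S$ contains $0$ and generates $\Z$. Then $(k_1,\dots,k_4,k,-k)$ is separating. Use it with labels $(a_1,\dots,a_4,b,b)$, sum over $b$ and divide by $P(k)$. This proves the claim.

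\item {\bf Identifiability of $f$:}\\
By 3) and Lemma~\ref{lem:four}, there is a $\theta$ with $X^2_a=X^1_a+\theta$ for all $a$. Hence $f_2^{-1}(u)=f_1^{-1}(u)+\theta$ for all $u\in U_0$. The set of all $\theta\in[0,2\pi)$ with the latter property is finite and nonempty, and it decreases as $U_0$ increases. So a single $\theta$ works for all $u\in U$. Lemma~\ref{lem:levels} gives $f_2=f_1(\cdot-\theta)$. \hfill$\Box$
\end{enumerate}

\noindent\textbf{Proof of Theorem~\ref{thm:other}(i).}
The law of $Y_1$ does not depend on $\omega$, so one observation is not enough. Let $n_0=2$, let both patterns be analytic, and use the last statement of Lemma~\ref{lem:arc}.

Choose a label $a=(L,\lambda)$, of level $u$, for which $X^1_a$ contains a point $c$. Take times $(1,2)$, labels $(a,a)$ and $(h_1,h_2)=(0,-w_1)$. Then (\ref{count}) is positive for $\mu=1$, and hence for $\mu=2$. So for some sign $s$ the set $X^2_{sa}$ contains points $c',c''$ with $c''-c'=w_2-sw_1$. We have
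\[
F_2(c'+s\lambda\tau)=F_1(c+\lambda\tau)=F_2(c''+s\lambda\tau)
\]
for $\tau=r_L(\zeta)$, since all three values equal $u-\zeta$. By analyticity this holds for all real $\tau$. Therefore $\ell_1=\ell_2$, and $w_2-sw_1\in\ell_2\Z$. Since $0<w_\mu<\ell_\mu/2$, this forces $s=1$ and $w_1=w_2$. The two parameters are equivalent. \hfill$\Box$

\subsection{Technical Lemmata} \label{sec:technical}

\begin{lemma} \label{lem:levels}
Let $F,\tilde F$ be continuous functions on $\R$ with the same range. If $F^{-1}(u)=\tilde F^{-1}(u)$ for all $u$ in a dense subset of the range, then $F=\tilde F$.
\end{lemma}

\begin{proof}
The open set $\{F\ne\tilde F\}$ is not all of $\R$. On any of its components both functions avoid the dense subset, so both are constant there. They agree at a finite endpoint of the component, and hence on the component. So there is no component.
\end{proof}

The next lemma separates branches of different shape. Its proof borrows two classical devices. One is the ideal of Taylor coefficients, which goes back to Bautin (see Fran\c{c}oise and Yomdin, 1997). The other is the elimination of exponentials by differentiation (Borel, 1897). We also use two standard facts (Chirka, 1989, Chapter 1): a compact analytic subset of a domain in $\CC^d$ is finite, and a proper analytic subset of an irreducible analytic set is nowhere dense in it.

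\begin{lemma} \label{lem:split}
Let $\Delta>0$ and let $j$ run through a finite set. Put $G_j(z)=\sum_{m\in\Z}g_\Delta(z-v_j+m\ell_j)$, where $v_j\in\R$ and $\ell_j>0$. Let $x_j$ be holomorphic on a disc $D$ around $0$, and let $y_j,b_j$ be holomorphic on a disc $\tilde D$. Assume that no $x_j$ and no $y_j$ is constant, and that
\[
\sum_j b_j(\tilde\zeta)\,x_j'(\zeta)\,G_j\big(y_j(\tilde\zeta)-x_j(\zeta)\big)=0\qquad\text{on } D\times\tilde D .
\]
Then the sum also vanishes over each maximal set of indices on which the $x_j'$ are proportional.
\end{lemma}

\begin{proof}
For $y\in\CC/\ell_j\Z$ let $e_j(y)$ be the nonzero function $\zeta\mapsto x_j'(\zeta)G_j(y-x_j(\zeta))$. For a set $J$ of indices, let $W_J\subset\prod_{j\in J}\CC/\ell_j\Z$ be the set of $(y_j)_{j\in J}$ for which the $e_j(y_j)$ are linearly dependent. It is the common zero set of the determinants $\det\big(e_j(y_j)(\zeta_l)\big)_{j,l\in J}$, $\zeta_l\in D$. So it is a closed analytic set.

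\emph{Step 1: reduction to minimal relations.} For each $J$, the point $(y_j(\tilde\zeta))_{j\in J}$ lies in $W_J$ either for all $\tilde\zeta$ or for countably many. Fix $\tilde\zeta$ outside all these countable sets. Every linear relation among the $e_j(y_j(\tilde\zeta))$ is a sum of relations supported on minimal dependent sets. So it suffices to prove that the $x_j'$ are proportional on each minimal dependent set $J$. The remaining values of $\tilde\zeta$ then follow by continuity.

Fix such a $J$. The whole nonconstant curve $(y_j(\cdot))_{j\in J}$ lies in $W_J$. Hence our point lies on an irreducible component $W$ of $W_J$ of positive dimension. The points of $W$ at which a proper subfamily is dependent form an analytic subset. This subset does not contain our point, so it is nowhere dense in $W$. Since $\CC/\ell_j\Z\cong\CC\setminus\{0\}$, the set $W$ is not compact. We can therefore choose points $y^{(m)}\in W$ at which the family is minimally dependent, with $\max_j|\operatorname{Im}y^{(m)}_j|\to\infty$. Below we pass to subsequences without comment.

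\emph{Step 2: quasi-periodicity.} For $k\in(2\pi/\ell_j)\Z$ we have
\[
G_j(z+\rmi\Delta k)=\rme^{\Delta k^2/2-\rmi k(z-v_j)}\,G_j(z).
\]
Write $y_j^{(m)}=\hat y_j^{(m)}+\rmi\Delta k_j^{(m)}$, with $k_j^{(m)}\in(2\pi/\ell_j)\Z$ and $\hat y_j^{(m)}$ convergent. Then $|k^{(m)}_{j_0}|\to\infty$ for some $j_0$. Let $\mathcal E$ be the finite-dimensional space spanned by the functions $x_j-x_j(0)$, with any norm. Put $\chi_j^{(m)}=\rmi k_j^{(m)}(x_j-x_j(0))\in\mathcal E$. The dependence at $y^{(m)}$ becomes
\begin{equation} \label{relation}
\sum_{j\in J}\beta_j^{(m)}\exp(\chi_j^{(m)})\,e_j(\hat y_j^{(m)})=0,
\end{equation}
with constants $\beta_j^{(m)}$ such that no nonempty proper subsum vanishes.

We may assume that each difference $\chi_j^{(m)}-\chi_l^{(m)}$ either converges or tends to infinity in norm. Put $j$ and $l$ in the same group if it converges. If there is only one group, then for every $j\in J$
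\[
x_{j_0}-x_{j_0}(0)=\lim_m\big(k_j^{(m)}/k_{j_0}^{(m)}\big)\big(x_j-x_j(0)\big).
\]
So the $x_j'$ are proportional, as required. Suppose then that there are $B\ge2$ groups.

\emph{Step 3: normalization within a group.} Let $\chi^{(m)}$ be the exponent of one fixed member of a group. The subsum of (\ref{relation}) over that group is a nonzero constant times $\exp(\chi^{(m)})H(\cdot,\tau_m)$, where
\[
H(\zeta,\tau)=\sum_j\beta_j\,\rme^{\chi_j(\zeta)}e_j(\hat y_j)(\zeta),\qquad \tau=(\beta_j,\chi_j,\hat y_j)_j\in\prod_j(\CC\times\mathcal E\times\CC),
\]
and $j$ runs through the group. After scaling the $\beta_j$ so that $\max_j|\beta_j|=1$, we may assume that $\tau_m$ converges to some $\tau_\infty$. We know that $H(\cdot,\tau_m)\not\equiv0$, but $H(\cdot,\tau_\infty)$ may vanish identically.

Write $H=\sum_{l\ge0}h_l(\tau)\zeta^l$. The local ring of holomorphic germs at $(0,\tau_\infty)$ is Noetherian. So the ideal $\mathfrak a$ generated by all the $h_l$ is generated by $h_0,\dots,h_K$ for some $K$. We have $H\in\mathfrak a+(\zeta^l)$ for every $l$, and Krull's intersection theorem gives $H\in\mathfrak a$. Therefore
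\[
|H(\zeta,\tau)|\le\text{const}\cdot\max_{l\le K}|h_l(\tau)|\qquad\text{near }(0,\tau_\infty).
\]
In particular the maximum is positive at $\tau_m$ for large $m$. By Montel's theorem, the functions $H(\cdot,\tau_m)/\max_{l\le K}|h_l(\tau_m)|$ converge uniformly near $0$. The limit is nonzero, since one of its Taylor coefficients has modulus one.

\emph{Step 4: elimination.} On a small disc, (\ref{relation}) now has the form
\[
\sum_{b=1}^B\gamma_b^{(m)}\exp(\chi_b^{(m)})\,H_b^{(m)}=0 ,
\]
where the $\gamma_b^{(m)}$ are nonzero constants, $H_b^{(m)}\to H_b\not\equiv0$ locally uniformly, and $\|\chi_b^{(m)}-\chi_{b'}^{(m)}\|\to\infty$ for $b\ne b'$. We show by induction on $B\ge1$ that no such sequence of relations exists. This is clear for $B=1$.

For $B\ge2$, multiply by $\exp(-\chi_B^{(m)})$, so that we may assume $\chi_B^{(m)}=0$. Apply the operator $F\mapsto H_B^{(m)}F'-(H_B^{(m)})'F$. It removes the last term. For $b<B$ it replaces $H_b^{(m)}$ by
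\[
(\chi_b^{(m)})'H_b^{(m)}H_B^{(m)}+(H_b^{(m)})'H_B^{(m)}-H_b^{(m)}(H_B^{(m)})'.
\]
After division by $\|\chi_b^{(m)}\|$ this converges to $\chi'H_bH_B$ for some $\chi\in\mathcal E$ of norm one. Since $\chi(0)=0$, this limit is nonzero. We have obtained relations of the same kind with $B-1$ terms, a contradiction.
\end{proof}

The last lemma is combinatorial. Gr\"unbaum and Moore (1995, Theorem 5) prove it for a single subset of a cyclic group whose first Fourier coefficient is nonzero, and they suggest that this condition is unnecessary. Correlations of order six are known to suffice without the condition (Gr\"unbaum and Moore, 1995; Pebody, 2004). We need order four and several sets at once, so we include a proof. The quotient of Fourier transforms and its Galois conjugates are the standard tools of this literature. Step 2 is close to an observation of Jaming and Kolountzakis (2003), that correlations can force a function to be an indicator.

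\begin{lemma} \label{lem:four}
Let $(X_a)$ and $(\tilde X_a)$ be finite families of finite subsets of $\R/2\pi\Z$. Write $\hat X(k)=\sum_{x\in X}\rme^{-\rmi kx}$. Suppose that $\prod_{\nu=1}^4\hat X_{a_\nu}(k_\nu)$ is the same for both families, for all $a_1,\dots,a_4$ and all integers $k_\nu$ with sum zero. Then there is a $\theta$ with $\tilde X_a=X_a+\theta$ for all $a$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to a cyclic group.} The hypothesis says that the multiset of triples $(x_2-x_1,x_3-x_1,x_4-x_1)$, $x_\nu\in X_{a_\nu}$, is the same for both families. In particular $|X_a|=|\tilde X_a|$. Let $E$ be the union of all the sets, which we may assume nonempty. It generates a group isomorphic to $\Z^d\times\Z_m$. Reducing the free coordinates modulo large distinct primes gives a homomorphism into a cyclic group which is one-to-one on $E-E$. The hypothesis passes to the images. If the images are translates, then so are the original families, by injectivity on $E-E$. We may thus work in $\Z_N$, with $\hat X(k)=\sum_{x\in X}\rme^{-2\pi\rmi kx/N}$. Embedding $\Z_N$ in $\Z_{2N}$, we take $N$ even.

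Let $S$ be the set of $k\in\Z_N$ with $\hat X_a(k)\ne0$ for some $a$. It contains $0$. The quadruples $(k,-k,0,0)$ show that the vectors $(\hat X_a(k))_a$ of the two families differ by a factor of modulus one. So the transform of $\tilde X_a$ is $u\hat X_a$ for all $a$, where $u$ is defined on $S$ and $|u|=1$. Moreover $u(0)=1$, $u(-k)=\overline{u(k)}$, and
\begin{equation} \label{quad}
u(k_1)u(k_2)u(k_3)u(k_4)=1\qquad\text{if }k_\nu\in S,\ \ k_1+\dots+k_4=0 .
\end{equation}

\emph{Step 2: the values of $u$ are roots of unity.} For $m\in\Z$ let $F$ be the real function with transform $u^m\hat X_a$. By (\ref{quad}), $\sum_xF(x)^l=|X_a|$ for $l=2,3,4$. Hence $\sum_x(F(x)^2-F(x))^2=0$, and $F$ is an indicator. There are finitely many indicators, so each $u(k)$ has finitely many powers.

Since $u(k)\in\Q(\rme^{2\pi\rmi/N})$ and $N$ is even, we can write $u(k)=\rme^{2\pi\rmi v(k)/N}$ with $v(k)\in\Z_N$. Galois conjugation gives $jS=S$ and $v(jk)=jv(k)$ for all units $j$ of $\Z_N$. By (\ref{quad}), the formula $v(k-k')=v(k)-v(k')$ extends $v$ consistently to $S-S$. Translating the second family by $\theta$ replaces $v(x)$ by $v(x)-\theta x$.

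\emph{Step 3: reduction to $u=\pm1$.} For a prime $p\mid N$ let $x_p$ denote the $p$-primary component of $x\in\Z_N$. For every even integer $c$, the Chinese remainder theorem provides units $j,j'$ with $(j-j')x=cx_p$ for all $x$. Hence
\begin{equation} \label{even}
ck_p\in S-S,\qquad v(ck_p)=c\,v(k)_p\qquad(k\in S,\ c\text{ even}).
\end{equation}
Choose $k^*\in S$ such that $k^*_p$ has maximal order, and let $o$ be the order of $2k^*_p$. Then (\ref{even}) with $c=2o$ shows that $o\cdot2v(k^*)_p=0$. So $2v(k^*)_p=2\theta^{(p)}k^*_p$ for an integer $\theta^{(p)}$. For any $k\in S$ we have $k_p=ck^*_p$ with an integer $c$, and thus
\[
2v(k)_p=v(2k_p)=v(2ck^*_p)=2c\,v(k^*)_p=2\theta^{(p)}k_p .
\]
Translate by a $\theta$ which is congruent to $\theta^{(p)}$ modulo the $p$-part of $N$, for every $p$. Then $2v=0$, that is $u=\pm1$.

\emph{Step 4: a parity argument.} Let $k^*$ now be the element chosen for $p=2$. We claim:
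\begin{equation} \label{claim}
\text{if $u=\pm1$ and $u\not\equiv1$, then $k^*_2\in S-S$ and $v(k^*_2)=N/2$.}
\end{equation}
Let $M$ be the odd part of $N$, and write $k^\circ=k-k_2$. The set $T=\{k^\circ:k\in S,\ u(k)=-1\}$ is invariant under units. Let $\Pi$ be the operator with Fourier multiplier $\mathbf 1_T(k^\circ)$. At any $x$, its convolution kernel is either $0$ or $M^{-1}\sum_{l\in T}\rme^{2\pi\rmi lx/N}$. The last sum is a Galois invariant algebraic integer, so the kernel takes values in $M^{-1}\Z$.

Suppose that no $k'\in S$ with $u(k')=1$ has $(k')^\circ\in T$. Then $\mathbf 1_{X_a}-\mathbf 1_{\tilde X_a}=2\,\Pi\mathbf 1_{X_a}$. The left side takes values in $\{0,\pm1\}$ and the right side in $2M^{-1}\Z$. As $M$ is odd, both vanish for every $a$, contrary to $u\not\equiv1$.

So there are $k,k'\in S$ with $u(k)=-1$, $u(k')=1$ and $k^\circ=(k')^\circ$. Then $k-k'=ck^*_2$ for an integer $c$, and $v(ck^*_2)=N/2$. By (\ref{even}) and $2v=0$, the integer $c$ is odd. Multiplying by a suitable unit gives (\ref{claim}).

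If $u\equiv1$ we are done. Otherwise (\ref{claim}) shows that $k^*_2$ has order $2^b$ with $b\ge1$. Translate once more, by $\theta=2^{b-1}M$. Then $2\theta k=0$ for all $k\in S$, and $\theta k^*_2=N/2$. The new $u$ still takes the values $\pm1$, but now $v(k^*_2)=0$. By (\ref{claim}) it is identically one.
\end{proof}

\section{Appendix 2: The Examples and the Block Estimate} \label{app:examples}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}.}
We use the patterns (\ref{example}).

\begin{enumerate}[1)]
\item {\bf Periods and shifts:}\\
The local maxima of height $b$ come in pairs at distance $2b\delta\le6\delta$. Maxima from different pairs are at least $10\delta$ apart. If $f_{c'}=f_c(\cdot-\theta)$, the shift therefore maps midpoints of pairs to midpoints of pairs of the same height. So $\theta=2\pi j/N$, with
\[
j\equiv0\pmod{dp_1},\qquad j\equiv c'-c\pmod{dp_2},\qquad j\equiv0\pmod q .
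\]
For $c'=c$ this gives $N\mid j$, so the minimal period is $2\pi$. For $c'\ne c$ it gives $d\mid2$, which is false.

\item {\bf Joint moments:}\\
The patterns are bounded and the noise is independent. It therefore suffices to show that $\mean\prod_{\nu=1}^lf_c(\phi_{t_\nu})^{m_\nu}$ does not depend on $c$, for $l\le n$ and all $m_\nu\ge1$. The power $f_c^m$ is obtained from (\ref{example}) by replacing each $\psi_b$ by $\psi_b^m$. Expanding in absolutely convergent Fourier series, we can write the moment as
\begin{equation} \label{moment}
\sum_{b_1,\dots,b_l\in\{1,2,3\}}\ \sum_{k_1+\dots+k_l=0}W(b,k)\prod_{\nu=1}^l\hat C_{b_\nu}(k_\nu)\ \rme^{\rmi\omega\sum_\nu t_\nu k_\nu}\ \rme^{-2\pi\rmi cK_2/N}.
\end{equation}
Here $\hat C_b(k)=\sum_{j\in C_b}\rme^{-2\pi\rmi jk/N}$, and $K_b$ is the sum of the $k_\nu$ with $b_\nu=b$. The weight $W(b,k)$ is a product of Fourier coefficients of the $\psi_{b_\nu}^{m_\nu}$ and a centered normal characteristic function. Both $W$ and the $\hat C_b$ are free of $c$ and invariant under $k\mapsto-k$.

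Consider a nonzero term. Call $k_\nu$ \emph{active of type $b_\nu$} if $N\nmid k_\nu$. The set $C_1$ has period $dp_1$ and is equidistributed modulo $d$. Hence an active frequency of type 1 is divisible by $qp_2$ but not by $p_1$. In the same way, one of type 2 is divisible by $qp_1$ but not by $p_2$. One of type 3 is divisible by $dp_1p_2$ but not by $q$. Reducing $\sum_\nu k_\nu=0$ modulo $p_1$, $p_2$ and $q$, we see that no type has exactly one active frequency.

Suppose that the term depends on $c$, so that $N\nmid K_2$. The number $K_2=-K_1-K_3$ is divisible by $qp_1$ and by $p_2$. Hence $d\nmid K_2$, and since $d\mid K_3$, also $d\nmid K_1$. So types 1 and 2 each have active frequencies, and therefore at least two each. This is impossible for $l\le3$, which settles the case $\omega\notin\pi\Q$.

Let $q\omega\in\pi\Z$ and $l\le5$. A term depending on $c$ has room for at most one active frequency of type 3, so it has none. Then $q$ divides every $k_\nu$, and $\exp(\rmi\omega\sum_\nu t_\nu k_\nu)=\pm1$. On these terms the substitution $k\mapsto-k$ has the same effect as $c\mapsto-c$. Hence (\ref{moment}) is the same for $c=1$ and $c=-1$. \hfill$\Box$
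\end{enumerate}

\noindent\textbf{Proof of Theorem~\ref{thm:other}(ii).}
Fix $n,\omega,\sigma_\eta,\sigma_\varepsilon$, and take the family of Section~\ref{sec:step} with $2m-1>2^n$. The law of $(f(\phi_1),\dots,f(\phi_n))$ is a point of $\R^{2^n}$ which depends continuously on $(x_1,\dots,x_{2m-1})$. By invariance of domain this map is not one-to-one. So two inequivalent parameters give the same law of $(Y_1,\dots,Y_n)$. \hfill$\Box$

\medskip

\noindent\textbf{Proof of Proposition~\ref{prop:consistency}.}
We follow Wald's (1949) argument. The phase modulo $2\pi$ is a stationary Markov chain whose transition density is bounded below, so $(Y_t)$ is stationary and ergodic. The density $p_\xi(y)$ is continuous in $\xi$, and $|\log p_\xi(y)|\le\text{const}\cdot(1+|y|^2)$ uniformly on $\Xi$. By the ergodic theorem in $C(\Xi)$, (\ref{criterion}) converges almost surely, uniformly on $\Xi$, to the continuous function $\xi\mapsto\mean_{\xi_\star}\log p_\xi(Y_1,\dots,Y_n)$. Every accumulation point of $(\hat\xi_T)$ maximizes this limit. By Jensen's inequality it gives the same law of the block as $\xi_\star$. Theorems~\ref{thm:upper} and~\ref{thm:other}(i) finish the proof. \hfill$\Box$

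\section*{References}

\begin{description}
\item Alexandrovich, G., Holzmann, H. and Leister, A. (2016) Nonparametric identification and maximum likelihood estimation for hidden Markov models. {\it Biometrika} 103, 423--434.

\item Borel, E. (1897) Sur les z\'eros des fonctions enti\`eres. {\it Acta Mathematica} 20, 357--396.

\item Chirka, E.M. (1989) {\it Complex Analytic Sets}. Kluwer, Dordrecht.

\item Dahlhaus, R., Dumont, T., Le Corff, S. and Neddermeyer, J.C. (2017) Statistical inference for oscillation processes. {\it Statistics} 51, 61--83. arXiv:1412.4912.

\item Dumont, T. and Le Corff, S. (2017) Nonparametric regression on hidden $\Phi$-mixing variables: identifiability and consistency of a pseudo-likelihood based estimation procedure. {\it Bernoulli} 23, 990--1021.

\item Finucane, H., Tamuz, O. and Yaari, Y. (2014) Scenery reconstruction on finite abelian groups. {\it Stochastic Processes and their Applications} 124, 2754--2770.

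\item Fran\c{c}oise, J.-P. and Yomdin, Y. (1997) Bernstein inequalities and applications to analytic geometry and differential equations. {\it Journal of Functional Analysis} 146, 185--205.

\item Gassiat, \'E., Cleynen, A. and Robin, S. (2016) Inference in finite state space non parametric hidden Markov models and applications. {\it Statistics and Computing} 26, 61--71.

\item Gassiat, \'E., Le Corff, S. and Leh\'ericy, L. (2020) Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. {\it Journal of Machine Learning Research} 21. arXiv:1902.01070.

\item Gross, R. (2020) Brownian motion can feel the shape of a drum. arXiv:2011.14153.

\item Gr\"unbaum, F.A. and Moore, C.C. (1995) The use of higher-order invariants in the determination of generalized Patterson cyclotomic sets. {\it Acta Crystallographica A} 51, 310--323.

\item Jaming, P. and Kolountzakis, M.N. (2003) Reconstruction of functions from their triple correlations. {\it New York Journal of Mathematics} 9, 149--164.

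\item Keleti, T. and Kolountzakis, M.N. (2006) On the determination of sets by their triple correlation in finite cyclic groups. arXiv:math/0603415.

\item \L ojasiewicz, S. (1965) {\it Ensembles semi-analytiques}. Lecture notes, IH\'ES, Bures-sur-Yvette.

\item Matzinger, H. and Lember, J. (2006) Reconstruction of periodic sceneries seen along a random walk. {\it Stochastic Processes and their Applications} 116, 1584--1599.

\item Pebody, L. (2004) The reconstructibility of finite abelian groups. {\it Combinatorics, Probability and Computing} 13, 867--892.

\item Pebody, L. (2007) Reconstructing odd necklaces. {\it Combinatorics, Probability and Computing} 16, 503--514.

\item Wald, A. (1949) Note on the consistency of the maximum likelihood estimate. {\it Annals of Mathematical Statistics} 20, 595--601.
\end{description}

\end{document}
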